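\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Finite-Dimensional Synthesis of Mixed Deterministic and Random Optimal
Controls for Nonlinear Diffusions on a Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a nondegenerate diffusion on the $n$-dimensional torus whose drift is
steered affinely by a deterministic controller, with a compact convex control
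set, and by a random controller. The data are smooth in the state, and constant
or periodic in time. The cost is strongly convex in the deterministic control
and quadratic in the random one. No convexity in the state is assumed. For
$n=1$, one finite-dimensional Lipschitz ordinary differential equation (ODE) is
shown to generate both optimal controls, for all horizons and initial laws, up to
boundary layers that decay at any prescribed exponential rate. It also generates
exactly a control that minimizes the long-run average cost. Conversely, every
compact invariant set of a smooth vector field is, after rescaling space and
time, a turnpike of such a scalar problem. For every $n\ge2$ we construct a
problem with smooth time-periodic data in which optimality forces infinite
entropy, so that no bounded solution of a finite-dimensional Lipschitz ODE
generates a long-run optimal control. The time-invariant case with $n\ge2$ is
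left open.
\end{abstract}

\section{Introduction and formulation of the problem}

Write $\T=\R/2\pi\Z$. Integrals over $\T^n$, densities and the $L^2$ norm
$\|\cdot\|$ refer to the normalized Lebesgue measure. The transpose of a matrix
$M$ is $M^\top$, and $M\gg0$ means that a symmetric matrix function is uniformly
positive definite.

The state of our system lies in $\T^n$ and solves
\begin{equation}\label{state}
dX_t=[b(t,X_t)+B^1(t,X_t)u^1_t+B^2(t,X_t)u^2_t]\,dt+\sigma(t,X_t)\,dW_t .
\end{equation}
Here $W$ is a $d$-dimensional Brownian motion, and $X_0$ is independent of $W$
and has law $\mu$. The cost is
\begin{equation}\label{cost}
J_T(\mu;u)=\E\int_0^T\Big[Q(t,X_t,u^1_t)+\tfrac12|u^2_t|^2\Big]dt+\E\,G(X_T).
\end{equation}
The control $u^1$ is \emph{deterministic}: it belongs to the set $U^1_{\rm ad}$
of measurable functions of time with values in a compact convex set
$U\subset\R^{l_1}$. The control $u^2$ is \emph{random}: it is an
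$\R^{l_2}$-valued process, progressively measurable for the filtration of
$(X_0,W)$ and square integrable on bounded intervals. The infimum of
\eqref{cost} is denoted by $V_T(\mu)$. The following is assumed throughout.

\begin{assume}\label{ass}
The functions $b,B^1,B^2,\sigma,G$ are $C^\infty$, and $\sigma\sigma^\top\gg0$.
The function $Q$ and all its $x$-derivatives are $C^2$ on a neighbourhood of
$\R\times\T^n\times U$, and $D^2_uQ\gg0$ on this set. All data have a common
period $T_0$ in time. For time-invariant data we take $T_0=1$.
\end{assume}

Hu and Tang \cite{HT} introduced the mixed problem for linear systems on $\R^n$
with quadratic costs. On an infinite horizon, under a stabilizability condition,
they obtained from two Riccati equations the synthesis
\begin{equation}\label{LQ}
\dot z=(A+B^1M^1+B^2M^3)z,\qquad u^1=M^1z,\qquad u^2=M^2X+(M^3-M^2)z,
\end{equation}
where $z=\E X$. Thus both controllers run one finite-dimensional ODE, and the
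random one also looks at the state. See Yong \cite{Yong} and Shi, Wang and Xiong
\cite{SWX} for related linear-quadratic results, and Charalambous and Ahmed
\cite{CA} for the maximum principle approach to controllers with different
information.

For a nonlinear system the moments of $X$ do not close, and the deterministic
controller has to steer a whole probability law. We ask whether anything like
\eqref{LQ} remains true.

\begin{definition}\label{def}
The problem has a \emph{finite-dimensional synthesis with rate} $\tau>0$ if there
are an integer $m$, a constant $C$ and bounded Lipschitz maps
$F(t,z)\in\R^m$, $M^1(t,z)\in U$, $M^2(t,x,z)\in\R^{l_2}$ of $z\in\R^m$,
$T_0$-periodic in $t$, with the following property. For every $T$, every $\mu$
and every optimal control $u$, there is a solution of
\begin{equation}\label{ODE}
\dot z_t=F(t,z_t),\qquad \sup_{t\in\R}|z_t|\le C,
\end{equation}
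such that, for almost every $t\in[0,T]$ and almost surely,
\begin{equation}\label{synth}
|u^1_t-M^1(t,z_t)|+|u^2_t-M^2(t,X_t,z_t)|\le C\big(e^{-\tau t}+e^{-\tau(T-t)}\big).
\end{equation}
\end{definition}

The dimension $m$ is fixed, so \eqref{synth} contains no truncation error. Only
the effects of the initial law and of the terminal time remain. We prove three
results under Assumption \ref{ass}.

\begin{itemize}
\item[(a)] If $n=1$, every problem has a finite-dimensional synthesis with any
rate (Theorem \ref{main}). One solution of the ODE yields a control whose cost
exceeds $V_T(\mu)$ by at most a constant, for all $T$ and $\mu$ (Theorem
\ref{infinite}).
\item[(b)] For $n=1$ and time-invariant data, the long-run optimal controls can
reproduce any compact invariant set of any smooth vector field, up to a
rescaling of space and time (Theorem \ref{universal}). The dimension $l_1$ is
that of the vector field.
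\item[(c)] For each $n\ge2$ there is a problem with $C^\infty$ time-periodic data
that has no finite-dimensional synthesis. In fact none of its long-run optimal
controls is a continuous output of a bounded solution of a finite-dimensional
locally Lipschitz ODE (Theorem \ref{negative}).
\end{itemize}
Hence \emph{all problems satisfying Assumption \ref{ass} on $\T^n$ have a
finite-dimensional synthesis if and only if $n=1$}. Our state space is compact
and our controls do not enter the noise, so these results are nonlinear
counterparts of \cite{HT} and do not contain it. The example in (c) uses the time
dependence of $\sigma$, and we do not decide the time-invariant case for
$n\ge2$.

The closest work on long horizons concerns mean field games, whose equations
resemble our optimality system. Under monotonicity, solutions approach a steady
state exponentially \cite{CLLP}. Without it, oscillating solutions exist
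\cite{Cirant}, steady states may fail to be optimal \cite{Masoero}, and there is
a weak KAM theory in the space of measures \cite{CM}. To our knowledge, neither a
general finite-dimensional reduction nor an obstruction to one was known in this
setting.

Several ideas are borrowed. The cone argument in (a) comes from the theory of
inertial manifolds \cite{FST,MS} and its version for elliptic equations in a
strip \cite{Mielke}. Kostianko and Zelik \cite{KZ} remove advection on the circle
by a nonlocal change of variables, which we adapt to a forward-backward system
with a nonsmooth control rule. Result (b) is in the spirit of Ma\~n\'e's
Lagrangians \cite{Mane} and of Boldrin and Montrucchio \cite{BM}; the difficulty
here is that the cost has to be linear in the law. For (c), the use of
superexponentially decaying solutions of periodic equations goes back to
\cite{MZ,KZ}, which treat abstract equations and systems. We need such a solution
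for a single diffusion in dimension two. We obtain it by making periodic the
exchange of frequencies used by Pli\'s \cite{Plis} and Meshkov \cite{Meshkov}.

Section 2 derives the optimality system and bounds that are uniform in the
horizon. Section 3 constructs the synthesis for $n=1$, and Section 4 passes to
the infinite horizon. Sections 5 and 6 prove (b) and (c).

\section{Necessary condition for mixed optimal controls}

In this section $n$ is arbitrary. In Sections 2--4, constants never depend on
$T$, $\mu$ or the control. Put $a=\frac12\sigma\sigma^\top$. For
$v\in U^1_{\rm ad}$, let $p=p^v$ solve
\begin{equation}\label{HJB}
p_t+\tr(aD^2p)+\ang{b+B^1v_t,Dp}-\tfrac12|(B^2)^\top Dp|^2+Q(t,x,v_t)=0,
\qquad p(T)=G.
\end{equation}

We use two classical facts. First, a diffusion on $\T^n$ with coefficient
$\sigma$ and a bounded measurable drift has, over a time between $1/2$ and $1$, a
transition density bounded above and below by positive constants. These depend
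only on $\sigma$ and the bound on the drift; periodize the Gaussian bounds in
\cite[Theorem 1.2]{MPZ}.

Second, \eqref{HJB} is uniformly parabolic with quadratic growth in $Dp$. It has
a unique solution, and $Dp(t)$ is bounded in terms of the data and of $\sup|p|$
over $[t,(t+1)\wedge T]$ \cite[Chapter V]{LSU}. Differentiation in $x$ and the
linear $W^{2,1}_q$ estimates \cite[Chapter IV]{LSU} then bound all higher space
derivatives. These estimates use no regularity of $v$.

Set $\mathcal H(t,x,w)=Q(t,x,w)+\ang{Dp(t,x),B^1(t,x)w}$. For any admissible $u$
and $0\le s\le t\le T$, It\^o's formula gives
\begin{multline}\label{ito}
\E\int_s^t\big[Q(r,X_r,u^1_r)+\tfrac12|u^2_r|^2\big]dr=\E[p(s,X_s)-p(t,X_t)]\\
+\E\int_s^t\Big[\tfrac12|u^2_r+(B^2)^\top Dp(r,X_r)|^2
+\mathcal H(r,X_r,u^1_r)-\mathcal H(r,X_r,v_r)\Big]dr .
\end{multline}

\begin{lemma}\label{apriori}
We have $\osc p^v(t,\cdot)\le C$. Each space derivative of $p^v$ of positive
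order is bounded and Lipschitz in $t$, uniformly in $T$ and $v$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the transition operator from $t$ to $t+1$ under the control
$(v,0)$. Choose $C_0\ge\sup|Q|$ so that its density lies in $[1/C_0,C_0]$, and
choose $c>0$ with $cB^2(B^2)^\top\le2a$. Under this control,
$\exp((C_0t-p(t,X_t))/c)$ and $p(t,X_t)+C_0t$ are submartingales. Therefore
\[
-c\log\mathcal Pe^{-p(t+1)/c}-C_0\le p(t)\le\mathcal Pp(t+1)+C_0 .
\]
Subtract a constant so that $p(t+1)$ has minimum $0$ and maximum $M$. Let
$\epsilon$ be the measure of $\{p(t+1)\le M/2\}$. Then
\[
\osc p(t)\le M+2C_0-\frac{\epsilon M}{2C_0}
-\Big[-c\log\big(C_0\epsilon+e^{-M/(2c)}\big)\Big]^+ .
\]
Considering separately $\epsilon\ge M^{-1/2}$ and $\epsilon<M^{-1/2}$, we find
$M_0$ such that $\osc p(t)\le M$ whenever $M\ge M_0$. Over any time at most one,
the oscillation increases by at most $2C_0$, by the maximum principle. The first
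assertion follows by induction from $t=T$. For the second, apply the estimates
recalled above to $p-p(t,0)$, and read the time derivatives from the equation.
\end{proof}

\begin{theorem}\label{necessary}
An optimal control exists for every $T$ and $\mu$. Let $u$ be optimal,
$p=p^{u^1}$, and let $\rho(t)$ be the density of $X_t$. Then, almost everywhere,
$u^2_t=-(B^2)^\top Dp(t,X_t)$ and
\begin{gather}
\rho_t=\sum_{i,j}\partial_{ij}(a_{ij}\rho)-\operatorname{div}(\beta\rho),
\qquad\beta:=b+B^1u^1-B^2(B^2)^\top Dp,\label{FP}\\
u^1_t=\mathcal K(t,\rho(t),Dp(t))
:=\mathop{\rm arg\,min}_{w\in U}\int\mathcal H(t,x,w)\rho(t,x)\,dx .\label{argmin}
\end{gather}
On $[1,T]$, the control $u^1$, the density $\rho$ and each of its space
derivatives are bounded and Lipschitz in $t$, with uniform constants. On the
values taken there by optimal solutions,
\begin{equation}\label{Klip}
|\mathcal K(t,\rho,Dp)-\mathcal K(\tilde t,\tilde\rho,D\tilde p)|
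\le C\big(|t-\tilde t|+\|\rho-\tilde\rho\|+\|Dp-D\tilde p\|\big).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{ito}, the unique best response to $v$ is the stated feedback, and its
cost is $\int p^v(0)\,d\mu$. Take a minimizing sequence $v_k$. Along a
subsequence, $v_k\to v$ and $Q(\cdot,\cdot,v_k)\to\bar Q$ weakly$^*$, and
$p^{v_k}\to\bar p$ in $C([0,T];C^2)$. Then $\bar p$ solves \eqref{HJB} with
$\bar Q$ in place of $Q$. Convexity gives $\bar Q\ge Q(\cdot,\cdot,v)$, so
$\bar p\ge p^v$ by comparison, and $v$ is optimal.

Now let $u$ be optimal. Keep the feedback rule of the random controller, and
replace $u^1$ by $u^1+\epsilon(w-u^1)$ with $w\in U^1_{\rm ad}$. Apply
\eqref{ito}, divide by $\epsilon$ and let $\epsilon\downarrow0$. We get
\[
\int_0^T\ang{\E D_w\mathcal H(t,X_t,u^1_t),w_t-u^1_t}\,dt\ge0 .
\]
This implies \eqref{argmin}, since the function minimized there is uniformly
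strongly convex. Its gradient is Lipschitz in $(t,\rho,Dp)$ on bounded subsets of
$L^2$, which gives \eqref{Klip}. Finally, $\rho$ is bounded for $t\ge1/2$. Lemma
\ref{apriori} and interior estimates for \eqref{FP} give the other bounds on
$\rho$, and \eqref{Klip} gives those on $u^1$.
\end{proof}

\section{Synthesis of the mixed optimal control for $n=1$}

\subsection{Ansatz}

We first reduce to $a\equiv1$. Put $\ell(t)=\int_\T a(t,x)^{-1/2}dx$, and take
\[
\ell(t)^{-1}\int_0^xa(t,y)^{-1/2}dy,\qquad\int_0^t\ell(s)^{-2}ds,\qquad\ell(t)u^2_t
\]
as the new state, time and random control. (The first integral is an ordinary,
unnormalized primitive.) The new problem has $a\equiv1$ and satisfies Assumption
\ref{ass} with a new period. This change preserves time invariance and the
property of having a synthesis with every rate.

Let $H(t,x,q,u^1)=(b+B^1u^1)q-\frac12|B^2|^2q^2+Q$, so that $\beta=H_q$ at
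$q=p_x$. Put $w=p_{xx}$; then $p_x$ is the primitive of $w$ with mean zero. On
$[1,T]$ an optimal solution satisfies
\begin{equation}\label{system}
\rho_t=\rho_{xx}-\beta\rho_x-\beta_x\rho,\qquad
w_t=-w_{xx}-\beta w_x-H_2,
\end{equation}
where $H_2=H_{qq}w^2+2H_{xq}w+H_{xx}$.

We look for the high frequencies of $(\rho,w)$ as functions of the low ones. At
frequency $N$ the spectral gap of $\partial_{xx}$ is $2N+1$, but the advection
has size $N\sup|\beta|$. We therefore remove most of the advection by means of a
finite-dimensional filter. Let $\Pi_K$ be the projection onto the frequencies
$|k|\le K$, and define
\[
\dot\zeta=\lambda(\Pi_K\beta-\zeta),\qquad\zeta(1)=\Pi_K\beta(1).
\]
The drift $\beta$ is uniformly smooth in $x$ and Lipschitz in $t$. Hence we can
fix $K$, and then $\lambda$, so that
\begin{equation}\label{small}
c:=\beta-\zeta\quad\text{satisfies}\quad\sup|c|\le1/10
\end{equation}
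for every optimal solution. Let $\theta=\int\zeta\,dx$, let $\Gamma$ be the
primitive of $(\zeta-\theta)/2$ with mean zero, and set
\[
Z=(\zeta,\widehat\rho,\widehat w):=(\zeta,e^{-\Gamma}\rho,e^{\Gamma}w)
\in\mathbb H:=\Pi_KL^2\times L^2\times L^2 .
\]
Write $\mathbf AZ=(0,\widehat\rho_{xx},-\widehat w_{xx})$ and
$\mathbf SZ=(0,\widehat\rho_x,\widehat w_x)$. Then \eqref{system} becomes
\begin{equation}\label{Z}
\dot Z=\mathbf AZ-\theta\,\mathbf SZ-c\,\mathbf SZ+\mathbf R ,
\end{equation}
where the three components of $\mathbf R$ are
\begin{gather*}
\lambda(\Pi_K\beta-\zeta),\qquad
(\Gamma_{xx}+\Gamma_x^2-\beta\Gamma_x-\beta_x-\Gamma_t)\widehat\rho,\\
(\Gamma_{xx}-\Gamma_x^2+\beta\Gamma_x+\Gamma_t)\widehat w-e^\Gamma H_2 .
\end{gather*}

Along optimal solutions, $Z$ and $\dot Z$ are bounded in every $C^k(\T)$. On the
set of values taken by $(t,Z)$, the functions $\rho$, $w$ and $p_x$ are Lipschitz
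functions of $Z$ in the $L^2$ norms. By \eqref{Klip}, $u^1$ is a Lipschitz
function of $(t,Z)$. Hence so are $\beta$, $\beta_x$, $H_2$ and $\Gamma_t$, the
last being linear in $\dot\zeta$. All factors in $\mathbf R$ are uniformly
bounded. Consequently \emph{$\theta$, $c$ and $\mathbf R$ are Lipschitz functions
of $(t,Z)$ in the $L^2$ norms, periodic in $t$}.

Split $\mathbb H=\mathbb H_0\oplus\mathbb H_s\oplus\mathbb H_u$. The
finite-dimensional space $\mathbb H_0$ carries $\zeta$ and the frequencies
$|k|\le N$ of $\widehat\rho$ and $\widehat w$. The spaces $\mathbb H_s$ and
$\mathbb H_u$ carry the remaining frequencies of $\widehat\rho$ and of
$\widehat w$, respectively. Let $\mathbf P$ be the projection onto $\mathbb H_0$.
We put
\begin{equation}\label{N}
\kappa=N/10+C_1,\qquad\tau=N^2+N,\qquad\text{and require}\quad7\kappa+1\le N .
\end{equation}
Here $C_1$ is a sufficiently large constant independent of $N$, so every large
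$N$ is allowed. Constants that may depend on $N$ are written $C_N$.

\begin{lemma}\label{cone}
Let $Z$ and $\widetilde Z$ come from two optimal solutions, each shifted in time
by a multiple of $T_0$. If both are defined on $[t-s,t+s]$, then
\[
\|Z(t)-\widetilde Z(t)\|\le3\|\mathbf P(Z(t)-\widetilde Z(t))\|+Ce^{-\tau s}.
\]
For time-invariant data, arbitrary shifts are allowed.
\end{lemma}

\begin{proof}
Since $\mathbf S\widetilde Z$ is uniformly bounded, the difference
$\Delta=Z-\widetilde Z$ satisfies
\[
\dot\Delta=\mathbf A\Delta-\theta\,\mathbf S\Delta-c\,\mathbf S\Delta+E,
\qquad\|E\|\le C\|\Delta\| .
\]
Let $\Delta_0,\Delta_s,\Delta_u$ be its components and $x_0,x_s,x_u$ their norms.
The operator $\theta\mathbf S$ is skew and respects the splitting. From
$cf_x=(cf)_x-c_xf$ and \eqref{small} we obtain
\begin{equation}\label{low}
\|\mathbf P(c\,\mathbf S\Delta)\|\le(N/10+C)\|\Delta\| .
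\end{equation}
Integration by parts gives
\[
|\ang{\Delta_s,c\,\mathbf S\Delta}|
\le|\ang{\Delta_s,c\,\mathbf S\Delta_s}|+|\ang{\Delta_s,c\,\mathbf S\Delta_0}|
\le Cx_s^2+\tfrac N{10}x_sx_0 ,
\]
and likewise for $\Delta_u$. Therefore
\begin{align*}
\big|\tfrac12\tfrac d{dt}x_0^2\big|&\le N^2x_0^2+\kappa x_0\|\Delta\|,\\
\tfrac12\tfrac d{dt}x_s^2&\le-(N+1)^2x_s^2+\kappa x_s\|\Delta\|,\\
\tfrac12\tfrac d{dt}x_u^2&\ge(N+1)^2x_u^2-\kappa x_u\|\Delta\|.
\end{align*}
Put $V_+=x_u^2-x_0^2-\frac12x_s^2$ and $V_-=x_s^2-x_0^2-\frac12x_u^2$. The three
inequalities imply
\[
\pm\tfrac12\dot V_\pm-\tau V_\pm\ge(N-2\kappa)\|\Delta\|^2\ge0 .
\]
Thus $V_\pm(t)\le e^{-2\tau s}V_\pm(t\pm s)\le Ce^{-2\tau s}$. Adding these two
bounds yields $x_s^2+x_u^2\le4x_0^2+Ce^{-2\tau s}$.
\end{proof}

The next lemma turns such an approximate Lipschitz bound into a Lipschitz map.

\begin{lemma}\label{extend}
Let $(t_i,z_i,e_i)\in\R\times\mathbb H_0\times(0,\infty)$, $i\in I$, be any
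family, and let $d_{ij}=\operatorname{dist}(t_i-t_j,T_0\Z)$. Suppose that
elements $Y_i$ of a Hilbert space satisfy
\[
\|Y_i-Y_j\|\le L\big[\|z_i-z_j\|+L'(d_{ij}+e_i+e_j)\big].
\]
Then there is a Lipschitz map $Y(t,z)$, $T_0$-periodic in $t$ and $2L$-Lipschitz
in $z$, with $\|Y(t_i,z_i)-Y_i\|\le2LL'e_i$. If the hypothesis holds without
$d_{ij}$, then $Y$ can be taken independent of $t$.
\end{lemma}

\begin{proof}
Let $\gamma(t)=\frac{T_0}4e^{2\pi\ii t/T_0}$, so that
$|\gamma(t_i)-\gamma(t_j)|\ge d_{ij}$. Let $(\delta_i)$ be the standard basis of
$\ell^2(I)$. The map $(z_i,L'\gamma(t_i),L'e_i\delta_i)\mapsto Y_i$ is
$2L$-Lipschitz on a subset of $\mathbb H_0\times\R^2\times\ell^2(I)$. By
Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space into a
Hilbert space extends to the whole space with the same constant
\cite[Chapter 1]{BL}. Evaluate the extension at $(z,L'\gamma(t),0)$. For the last
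assertion, omit $\gamma$.
\end{proof}

\subsection{Existence of the finite-dimensional synthesis}

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold and let $n=1$. Then the problem has a
finite-dimensional synthesis with every rate. For time-invariant data, $F$, $M^1$
and $M^2$ can be taken independent of $t$.
\end{theorem}

\begin{proof}
It suffices to treat the rates in \eqref{N}.

\emph{Step 1: the vector field.} Let $I$ index all pairs made of an optimal
solution, for any $T>1$ and $\mu$, and a time $t_i\in[1,T]$. Put
\[
s(t)=\min(t-1,T-t),\quad Z_i=Z(t_i),\quad z_i=\mathbf PZ_i,\quad
e_i=e^{-\tau s(t_i)} .
\]
We claim that
\begin{equation}\label{graph}
\|Z_i-Z_j\|\le3\|z_i-z_j\|+C_N(d_{ij}+e_i+e_j).
\end{equation}
If $s(t_i)$ or $s(t_j)$ is at most $T_0$, this follows from boundedness.
Otherwise shift the second solution by whole periods so that $|t_i-t_j|=d_{ij}$.
Then apply Lemma \ref{cone} at time $t_i$ with $s=\min(s(t_i),s(t_j))-T_0$, and
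use the bound on $\dot Z$. For time-invariant data the term $d_{ij}$ is not
needed, here or below.

Let $Y_i$ be the value of $\mathbf P(\mathbf R-c\,\mathbf SZ)$ at the index $i$.
By \eqref{low} and the Lipschitz properties of $\mathbf R$ and $c$,
\[
\|Y_i-Y_j\|\le\kappa\|Z_i-Z_j\|+Cd_{ij}.
\]
Lemma \ref{extend} and \eqref{graph} give a map $Y(t,z)$ that is
$6\kappa$-Lipschitz in $z$. Define on $\mathbb H_0$
\[
F(t,z)=\mathbf Az-\theta(z)\mathbf Sz+Y(t,z),
\]
where $\theta(z)$ is the mean of the $\zeta$-component of $z$. By \eqref{Z}, the
projection $z^*=\mathbf PZ$ of any optimal solution satisfies
\[
\|\dot z^*-F(t,z^*)\|\le C_Ne^{-\tau s(t)},\qquad t\in[1,T].
\]

\emph{Step 2: an exact solution nearby.} Let $z$ solve $\dot z=F(t,z)$ and agree
with $z^*$ at $t_0=(T+1)/2$. Put $\delta=z-z^*$. We have
\[
\theta(z)\mathbf Sz-\theta(z^*)\mathbf Sz^*
=\theta(z)\mathbf S\delta+\theta(\delta)\mathbf Sz^* .
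\]
The first term on the right is orthogonal to $\delta$, and
$\|\mathbf Sz^*\|\le C_1\le\kappa$. Hence, almost everywhere,
\[
\Big|\frac d{dt}\|\delta\|\Big|\le(N^2+7\kappa)\|\delta\|+C_Ne^{-\tau s(t)}
\le(\tau-1)\|\delta\|+C_Ne^{-\tau s(t)} .
\]
For $t\in[t_0,T]$, Gronwall's inequality gives
\[
\|\delta(t)\|\le C_N\int_{t_0}^te^{(\tau-1)(t-r)}e^{-\tau(T-r)}dr
\le C_Ne^{-\tau(T-t)} .
\]
The same argument applies backward from $t_0$. Thus $z$ exists on $[1,T]$ and
\begin{equation}\label{shadow}
\|z_t-z^*_t\|\le C_Ne^{-\tau s(t)} .
\end{equation}
In particular, all these solutions stay in one ball. Multiply $F$ by a smooth
compactly supported function of $z$ that equals one on this ball. Then $F$ is
bounded and Lipschitz, and $z$ extends to a solution of \eqref{ODE}.

\emph{Step 3: the outputs.} The quantities $u^1\in\R^{l_1}$ and $p_x\in H^1(\T)$
are Lipschitz functions of $(t,Z)$. By \eqref{graph}, Lemma \ref{extend} applies
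to both. Project the first extension onto $U$ and call the result $M^1$. Project
the second, in $H^1$, onto a closed ball of $W^{1,\infty}$ that contains all
$p_x$, and call the result $q(t,z)$. Put
$M^2(t,x,z)=-B^2(t,x)^\top q(t,z)(x)$. Projections onto closed convex sets are
$1$-Lipschitz, and $H^1(\T)\subset C(\T)$. So $M^1$ and $M^2$ are bounded and
Lipschitz, and \eqref{shadow} gives \eqref{synth} on $[1,T]$. For $t\le1$, it
holds because all terms are bounded.
\end{proof}

\begin{remark}
Optimality was used only through \eqref{HJB}, \eqref{FP} and the relation
$u^1=\mathcal K(t,\rho,Dp)$ with \eqref{Klip}. The proof thus covers all
solutions of this system, for any periodic $U$-valued Lipschitz rule
$\mathcal K$. An example is a mean field game on $\T$ with these dynamics and
costs, in which $u^1$ is a Lipschitz function of finitely many smooth moments of
the population. No monotonicity is needed.
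\end{remark}

\section{The infinite-horizon case}

A control on $[0,\infty)$ is \emph{long-run optimal} if it minimizes
$\bar J(u)=\limsup_{T\to\infty}J_T(\mu;u)/T$.

\begin{theorem}\label{infinite}
Let Assumption \ref{ass} hold. Suppose that the problem has a finite-dimensional
synthesis, as it does if $n=1$. Then \eqref{ODE} has a solution $z$ such that the
control
\begin{equation}\label{exact}
u^1_t=M^1(t,z_t),\qquad u^2_t=M^2(t,X_t,z_t)
\end{equation}
satisfies $J_T(\mu;u)\le V_T(\mu)+C$ for all $T$ and $\mu$. In particular it is
long-run optimal.
\end{theorem}

\begin{proof}
Put $t_k=kT_0$. Take an optimal control for the horizon $2t_k$ and the uniform
initial law, with associated $p^k$ and $z^k$. Along a subsequence,
$z^k_{t_k+\cdot}$ converges locally uniformly to a solution $z$ of \eqref{ODE}.

Fix $T$ and $\mu$, and let $t_k\ge T$. Set $D_k=p^k(t_k,0)-p^k(t_k+T,0)$. By
\eqref{ito} and Lemma \ref{apriori}, the $k$th optimal feedback law has running
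cost $D_k+O(1)$ on $[t_k,t_k+T]$, whatever the law of $X_{t_k}$. Its cost after
$t_k+T$ depends on the law at that time only through a term $O(1)$.

On $[t_k,t_k+T]$, replace this feedback law by the translate of an optimal one
for $(T,\mu)$. For the same reasons, the new running cost on this interval is
$V_T(\mu)+O(1)$. Optimality of the $k$th control gives $D_k\le V_T(\mu)+O(1)$.

So the $k$th feedback law, translated to $[0,T]$ and started from $\mu$, costs at
most $V_T(\mu)+C$. The optimal state has a positive density. Hence \eqref{synth}
shows that these translated laws converge to \eqref{exact}, uniformly in $x$ and
almost every $t\in[0,T]$. They are uniformly Lipschitz in $x$, so their costs
converge.
\end{proof}

In the remaining sections $B^2=0$ and $G=0$. We may then take $u^2=0$, and we
write $u$ for $u^1$. By Lemma \ref{apriori}, $\bar J(u)$ does not depend on
$\mu$.

\begin{definition}\label{turnpike}
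Let $\mathcal R\subset C(\R;U)$ be nonempty, compact for locally uniform
convergence, and invariant under the time shifts by $\pm T_0$. We call
$\mathcal R$ a \emph{turnpike} if
\begin{itemize}
\item[(i)] the restriction to $[0,\infty)$ of each element of $\mathcal R$ is
long-run optimal;
\item[(ii)] every long-run optimal $u$ satisfies, for each $L>0$,
\[
\lim_{k\to\infty}\frac1k\sum_{j=0}^{k-1}\ \min_{\xi\in\mathcal R}
\int_0^L|u_{jT_0+t}-\xi_t|^2dt=0 .
\]
\end{itemize}
\end{definition}

\section{A particular scalar case in which every flow occurs}

For $u\in\R^l$, put $\phi_u=\sum_{i=1}^lu_ie_i$, where
$e_i(x)=\sqrt2\cos((2i-1)x)$. In this section primes denote $x$-derivatives. We
fix the state equation
\begin{equation}\label{scalar}
dX_t=\phi'_{u_t}(X_t)\,dt+\sqrt2\,dW_t,\qquad U=\{u\in\R^l:|u|\le\delta\},
\end{equation}
and vary only the cost.

\begin{theorem}\label{universal}
For each $l$ there is $\delta>0$ with the following property. Let $f$ be a smooth
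vector field on $\R^l$, and let $K\subset\{|u|<\delta\}$ be a nonempty compact
set invariant under its flow. For every sufficiently small $\eta>0$, there is a
time-invariant cost $Q$ satisfying Assumption \ref{ass} for which
\[
\mathcal R=\{\xi:\R\to K\ :\ \dot\xi=\eta f(\xi)\}
\]
is a turnpike of \eqref{scalar}.
\end{theorem}

\begin{proof}
We may assume that $f$ is supported in $U$. Let $\Phi_t$ be its flow. Constants
$C$ depend only on $l$, and so do all smallness conditions on $\delta$.

\emph{Step 1: the law produced by an orbit.} The function $h=\rho-1$ has mean
zero and solves
\begin{equation}\label{h}
\dot h=\mathcal A(u,h):=h''+\mathcal B(u)(1+h),\qquad
\mathcal B(u)g:=-(\phi_u'g)' .
\end{equation}
On $H^4(\T)$, the operator $e^{s\partial_{xx}}\mathcal B(u)$ has norm at most
$C|u|s^{-1/2}e^{-s/2}$. For small $\delta$, Duhamel's formula shows that each
control on $\R$ with $|u|\le2\delta$ has a unique bounded solution on $\R$. These
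solutions, and those starting from $h=0$, stay in a ball $\mathbb B$ of radius
$C\delta$ in the mean-zero subspace of $H^4$.

For $|\xi|<2\delta$, let $h_\eta(\xi)$ be the value at time zero of the bounded
solution for $u_t=\Phi_{\eta t}\xi$. With $t_i=s_1+\dots+s_i$, it equals
\[
h_\eta(\xi)=\sum_{k\ge1}\int_{(0,\infty)^k}
e^{s_1\partial_{xx}}\mathcal B(\Phi_{-\eta t_1}\xi)\cdots
e^{s_k\partial_{xx}}\mathcal B(\Phi_{-\eta t_k}\xi)\,1\ ds .
\]
The first two $\xi$-derivatives of $\Phi_{-\eta t}$ are bounded by
$C_fe^{C_f\eta t}$. For small $\eta$, the $k$th integrand and its first two
$\xi$-derivatives are therefore bounded in $H^4$ by
$C_{f,\delta}\,k^2(C\delta)^k\prod_is_i^{-1/2}e^{-s_i/4}$. By dominated
convergence, $h_\eta$ is $C^2$ and
\begin{equation}\label{conv}
h_\eta\to h_0\ \text{ in }C^2(U;H^4)\ \text{ as }\eta\to0,\qquad
h_0(u)=\frac{e^{\phi_u}}{\int e^{\phi_u}}-1 .
\end{equation}
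Moreover, $1+h_\eta(\xi)$ is obtained from $1+h_\eta(\Phi_{-\eta}\xi)$ by the
time-one solution operator, whose kernel is smooth in space and in $\xi$. So
$h_\eta$ is $C^2$ with values in every $H^r$. By construction,
\begin{equation}\label{invariance}
\eta\,Dh_\eta(u)f(u)=\mathcal A(u,h_\eta(u)).
\end{equation}

Let $\mathsf m(h)=(\ang{h,e_i})_{i\le l}$. Since $\phi_u$ has only odd
frequencies and $\phi_u^2$ only even ones, $\mathsf m(h_0(u))=u+O(|u|^3)$. For
small $\delta$, and then small $\eta$, we thus have
\begin{equation}\label{embed}
|D(\mathsf m\circ h_\eta)-I|\le\tfrac12\quad\text{on }U .
\end{equation}

\emph{Step 2: the cost.} We would like to penalize $\|h-h_\eta(u)\|^2$, but an
expected cost is affine in $h$. The missing convex part will be supplied by a
total time derivative. Let $\pi(u)$ be the trigonometric polynomial with mean
zero such that
\begin{equation}\label{pi}
\pi(u)''=(\phi_u')^2-\|\phi_u'\|^2+\tfrac12(\phi_u^2)'' .
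\end{equation}
It is quadratic in $u$ and has only even frequencies. Define
\[
\mathcal V(h)=-\tfrac12\|h\|^2+\ang{\pi(\mathsf m(h)),h},\qquad
\mathcal Q(u,h)=D\mathcal V(h)\mathcal A(u,h).
\]
Then $\mathcal Q$ is the sum of $\|h'\|^2-\int\phi_u'(1+h)h'$ and a polynomial in
$u$ and finitely many Fourier coefficients of $h$. All terms of this polynomial
have degree at least three. Hence, on $U\times\mathbb B$ and for $g$ with mean
zero,
\begin{equation}\label{convex}
D_h^2\mathcal Q(u,h)(g,g)\ge(2-C\delta)\|g'\|^2\ge\|g\|^2 .
\end{equation}
Define $Q_\eta(\cdot,u)$ by requiring that, for all $h$ with mean zero,
\begin{equation}\label{tangent}
\int Q_\eta(x,u)(1+h)\,dx
=-\mathcal Q(u,h_\eta(u))-D_h\mathcal Q(u,h_\eta(u))(h-h_\eta(u)).
\end{equation}
This is a polynomial expression in $u$ and $h_\eta(u)$, involving at most two
space derivatives. So $Q_\eta$ has the required regularity, and $Q_\eta\to Q_0$
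in $C^2(U;C(\T))$ by \eqref{conv}.

We check convexity in $u$. Since $\mathcal A(u,h_0(u))=0$ and $\mathcal A$ is
affine in $h$, the right side of \eqref{tangent} at $\eta=0$ is
$-\ang{q,\mathcal A(u,h)}$, where $q=\nabla\mathcal V(h_0(u))$. Hence
$Q_0=-q''-\phi_u'q'$. Now
\[
\nabla\mathcal V(h)=-h+\pi(\mathsf m(h))
+\sum_i\ang{\partial_i\pi(\mathsf m(h)),h}e_i ,
\]
and $\ang{\partial_i\pi(u),\phi_u}=0$ by parity of the frequencies. Up to a
constant in $x$, we get $q=-\phi_u-\frac12\phi_u^2+\pi(u)+O(|u|^3)$. With
\eqref{pi}, this yields
\[
Q_0(x,u)=\phi_u''(x)+\|\phi_u'\|^2+O(|u|^3).
\]
The function $Q_0$ is smooth and independent of $f$, and $D_u^2Q_0(x,0)\ge2I$.
Therefore $D_u^2Q_\eta\ge I$ on $\T\times U$, for small $\delta$ and then small
$\eta$. Take a smooth $\psi\ge0$ with zero set $K$ and with
$|D^2\psi|\le\frac12$ on $U$. Set $Q=Q_\eta+\psi$.

\emph{Step 3: verification.} Along a solution of \eqref{h} in $\mathbb B$ we have
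$\frac d{dt}\mathcal V(h)=\mathcal Q(u,h)$. By \eqref{convex} and
\eqref{tangent},
\[
J_T+\mathcal V(h(T))-\mathcal V(h(0))=\int_0^T\mathcal E_t\,dt,\qquad
\mathcal E_t\ge\tfrac12\|h(t)-h_\eta(u_t)\|^2+\psi(u_t),
\]
and $\mathcal E_t=0$ when the right side vanishes. Starting from $h(0)=0$, we see
that $\bar J\ge0$. For $\xi\in\mathcal R$, starting from $h(0)=h_\eta(\xi_0)$
gives $\bar J(\xi)=0$. This proves (i).

Let $u$ be long-run optimal and take $h(0)=0$. Then the time average of
$\mathcal E$ tends to zero. Suppose that $\int_{t_k}^{t_k+L}\mathcal E\,dt\to0$
for some sequence $t_k$. Along a subsequence, $h(t_k+\cdot)$ converges in
$C([0,L];H^2)$ to a Lipschitz path $h^*$. By \eqref{embed}, $u_{t_k+\cdot}$
converges in $L^2(0,L)$ to a Lipschitz path $\xi$ with $h_\eta(\xi)=h^*$. Also
$\psi(\xi)=0$. Passing to the limit in \eqref{h} and using \eqref{invariance}, we
find $Dh_\eta(\xi)(\dot\xi-\eta f(\xi))=0$. By \eqref{embed} again, $\xi$ is the
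restriction of an element of $\mathcal R$. Thus $u$ is close to $\mathcal R$ on
every window where $\int\mathcal E$ is small enough, and (ii) follows.
\end{proof}

Any compact invariant set can be placed in $\{|u|<\delta\}$ by a dilation. If $K$
contains no equilibrium and no closed orbit, then no periodic control is long-run
optimal. Indeed, the translates of a periodic control form a compact subset of
$L^2(0,L)$, so by (ii) one of them would agree on $[0,L]$ with an element of
$\mathcal R$. This is impossible when $L$ exceeds the period. Examples are an
irrational linear flow on a torus in $\R^3$, and a minimal set of positive
entropy \cite{HK} inside a suspended horseshoe.

\section{Cases without a finite-dimensional synthesis: $n\ge2$}

In dimension two, the law of the state can store a number and then move it to
higher and higher frequencies, where it has no further effect on the cost. The
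controller is then free to choose a new number in every period. We first build
this mechanism.

\subsection{A periodic equation that moves a solution to high frequencies}

\begin{lemma}\label{register}
There are a smooth real function $\theta(t)$ and a smooth complex function
$g(t,x)$, both $2$-periodic in $t$, a smooth solution $S$ on $(0,\infty)\times\T$
of
\begin{equation}\label{S}
S_t=(\partial_x+\ii\theta)^2S+gS,
\end{equation}
and smooth complex functions $c_0,c_1$ on $\T$, such that
\begin{equation}\label{dual}
\int c_q(x)S(2i+2,x)\,dx=\delta_{qi},\qquad q=0,1,\quad i=0,1,2,\dots
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the free modes.} Let $h=1/20$. Choose a smooth odd function
$\theta$ with $\theta(t+1)=-\theta(t)$, equal to $1$ on $[h,1-h]$ and
nondecreasing on $[-h,h]$. We also require it to be constant, with the values
$-\frac12,0,\frac12$, on three subintervals of $[-h,h]$, called the plateaus.

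Let $J\ge4$ be a large even integer. For $j\ge J$, put
\[
k_j=(-1)^jj,\qquad D_j=[j-h,j+h],\qquad I_j=[j-1-h,j+1+h].
\]
Let $\varphi_j=A_j(t)e^{\ii k_jx}$, with $A_j>0$, solve \eqref{S} for $g=0$.
Normalize these solutions by $A_J(J)=1$ and $A_{j+1}=A_j$ at time $j+\frac12$.
Since $(k_j+\theta(t))^2=(j+\theta(t-j))^2$, we have
\[
\frac d{dt}\log\frac{A_{j+1}}{A_j}=(2j+1)\big(2\theta(t-j)-1\big).
\]
Over the interval between $j+\frac12$ and any point of $D_j\cup D_{j+1}$, the
integral of $2\theta(t-j)-1$ is at least $\frac12-7h=\frac3{20}$. Hence
\begin{equation}\label{dominate}
|\varphi_i/\varphi_j|\le e^{-j/4}\quad\text{on }D_j,\qquad i=j\pm1,\ i\ge J .
\end{equation}

\emph{Step 2: the ansatz.} Let $\chi$ be smooth, supported in $(-1-h,1+h)$ and
equal to one on $[-1+h,1-h]$. Put $\chi_j(t)=\chi(t-j)$. Let $\omega\ge0$ be
smooth, $2$-periodic and supported in $[-h,h]+2\Z$, with integral at least one
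over each plateau. The sets $\mathcal N_j=-2k_j+\{-1,0,1\}$ are pairwise
disjoint. We seek, for $t\ge J$,
\[
S=\sum_{j\ge J}\chi_j\varphi_j(1+r_j),\qquad
g=\sum_{j\ge J}\sum_{k\in\mathcal N_j}\epsilon_k\,\omega(t-j)e^{\ii kx}.
\]
The unknowns are the numbers $\epsilon_k$ and the functions $r_j$ on
$I_j\times\T$. Any such $g$ is $2$-periodic. Equation \eqref{S} holds provided
that, on each $I_j$,
\begin{gather}
\big(\partial_t-\partial_{xx}-2\ii(k_j+\theta)\partial_x\big)r_j=g+f_j,
\label{glue}\\
f_j:=gr_j-\mathbf 1_{D_j}\sum_{i=j\pm1,\ i\ge J}
\dot\chi_i\,\frac{\varphi_i}{\varphi_j}(1+r_i).\label{f}
\end{gather}

Write $r_{j,k}(t)$ for the Fourier coefficients of $r_j$. We work with families
whose coefficients are continuous in $t$, and use the norms
\[
\|\epsilon\|_*=\sum_ke^{|k|/20}|\epsilon_k|,\qquad
\|r\|_*=\sum_ke^{|k|/20}\sup_{j\ge J}\ \sup_{t\in I_j}|r_{j,k}(t)| .
\]
The weight is submultiplicative, and $|k_{j\pm1}-k_j|\le2j+1$. So
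\eqref{dominate} gives
\begin{equation}\label{fbound}
\|f\|_*\le C\|\epsilon\|_*\|r\|_*+\delta_J(1+\|r\|_*),\qquad
\delta_J:=C\sum_{j\ge J}e^{-j/4+(2j+1)/20}.
\end{equation}
Here and below $C$ is independent of $J$, and $\delta_J\to0$ as $J\to\infty$.

\emph{Step 3: the linear problem.} Regard $f$ as given. We claim that
\eqref{glue} has a solution $(\epsilon,r)$, linear in $f$, with
\begin{equation}\label{inverse}
\|\epsilon\|_*+\|r\|_*\le C\|f\|_* .
\end{equation}
In Fourier coefficients, the equation reads
\[
\dot r_{j,k}+\nu\,r_{j,k}=g_k+f_{j,k},\qquad\nu(t):=k\,(k+2k_j+2\theta(t)).
\]
If $k\notin\mathcal N_j$, then $\nu$ does not change sign. Prescribe the value
zero at the left end of $I_j$ if $\nu\ge0$, and at the right end otherwise. Since
$I_j$ has length less than $3$,
\begin{equation}\label{mode}
\sup|r_{j,k}|\le3\sup|g_k+f_{j,k}| .
\end{equation}

If $k\in\mathcal N_j$, then $\nu=-|k|(e+2\theta(t-j))$ for some
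$e\in\{-1,0,1\}$. Choose zeros $t^-$, $t^0$, $t^+$ of $\nu$ within distance $h$
of $j-1$, $j$, $j+1$, respectively, with $t^0-j$ on a plateau. They cut $I_j$
into four intervals, on which successively $\nu\le0$, $\nu\ge0$, $\nu\le0$ and
$\nu\ge0$. To the left of $t^0$, take the solution vanishing at $t^-$. To the
right of $t^0$, take the one vanishing at $t^+$. Each is integrated in a
non-expanding direction, so \eqref{mode} holds again. The two pieces agree at
$t^0$ if and only if
\[
\int_{t^-}^{t^+}E(s)\big[\epsilon_k\omega(s-j)+f_{j,k}(s)\big]ds=0,\qquad
E(s):=\exp\int_{t^0}^s\nu\,dt\in(0,1].
\]
We have $E=1$ on the translated plateau containing $t^0$, so the coefficient of
$\epsilon_k$ is at least one. Each $k$ belongs to at most one $\mathcal N_j$.
These conditions therefore determine $\epsilon$, with
$|\epsilon_k|\le3\sup|f_{j,k}|$. Together with \eqref{mode}, this proves
\eqref{inverse}.

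\emph{Step 4: the fixed point.} Compose \eqref{f} with the linear map of Step 3.
By the estimates leading to \eqref{fbound}, the resulting map of $(\epsilon,r)$
is the sum of a constant and a linear map, both of norm $O(\delta_J)$, and a
bounded bilinear map. For large $J$ it is a contraction of a ball of radius
$C\delta_J$. At its fixed point, $g$ is smooth because $\epsilon_k$ decays
exponentially. The function $S$ is a continuous distributional solution of
\eqref{S}, and hence is smooth for $t>J$.

\emph{Step 5: the dual functions.} For even $j>J$, write
$S(j,x)=A_j(j)e^{\ii jx}(1+\tilde r_j(x))$. By \eqref{dominate} and Step 4, for
large $J$,
\[
\sum_ke^{|k|/20}\sup_j|\tilde r_{j,k}|\le C\delta_J\le\tfrac12 .
\]
Let $c=\sum_k\gamma_ke^{-\ii kx}$, where $k$ runs over the even integers greater
than $J$. Then
\[
\int c(x)S(j,x)\,dx=A_j(j)\Big(\gamma_j+\sum_k\tilde r_{j,k-j}\gamma_k\Big).
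\]
For the norm $\sup_ke^{k/20}|\gamma_k|$, the last sum defines an operator of norm
at most $\frac12$. Hence these integrals can be made equal to any finitely
supported sequence, with $c$ smooth. Shifting time by $J$ gives \eqref{dual}.
\end{proof}

\subsection{Turnpikes of infinite entropy}

\begin{theorem}\label{relation}
Let $n\ge2$. Let $\mathcal C\subset[-1,1]^2$ be a closed set such that
\[
\Sigma=\{(\alpha_j)_{j\in\Z}:(\alpha_{j-1},\alpha_j)\in\mathcal C
\text{ for all }j\}
\]
is nonempty. There is a problem on $\T^n$ satisfying Assumption \ref{ass}, with
$C^\infty$ data, $T_0=2$, $l_1=5$ and $B^2=0$, that has a turnpike on which the
time shift by $2$ is topologically conjugate to the shift on $\Sigma$.
\end{theorem}

\begin{proof}
It suffices to treat $n=2$, since further coordinates can be independent Brownian
motions. We write the space variables as $(x,y)$ and the control as
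$u=(v,w)\in\R\times\R^4$.

\emph{Step 1: the state equation.} Choose smooth nonnegative functions
$\omega_0,\kappa,\chi_0$ with disjoint compact supports in $(0,2)$, lying in this
order, such that $\int\omega_0=\int\kappa^2=1$, $\chi_0\le1$, and $\chi_0=1$ on an
interval. Choose a smooth $\omega_1\ge0$, supported in that interval, with
$\int\omega_1=1$. Extend all four functions with period $2$.

Take $\theta,g,S$ from Lemma \ref{register}, and fix
$\Lambda>\sup|g|+\sup_{t<2}|\omega_0S|$. Put $\widetilde S=e^{-\Lambda t}S$. Let
$s(t,x)$ be the $2$-periodic function equal to $\omega_0\widetilde S$ for
$0<t<2$, and let $\gamma=g+se^{-\ii y}$. Consider
\begin{align*}
dX^1_t&=\sqrt2\,dW^1_t,\\
dX^2_t&=[\operatorname{Im}\gamma(t,X_t)+\kappa(t)v_t]\,dt-\sqrt2\,\theta(t)\,dW^1_t
+\sqrt{2(\Lambda-\operatorname{Re}\gamma(t,X_t))}\,dW^2_t .
\end{align*}
This diffusion is smooth and uniformly nondegenerate. Its generator sends
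$f(x)e^{\ii y}$ to
\[
\big[(\partial_x-\ii\theta)^2f+(g-\Lambda+\ii\kappa v)f\big]e^{\ii y}+sf .
\]
Start from the uniform law, so that $X^1$ remains uniform. Then
$\varrho(t,x):=\int\rho(t,x,y)e^{\ii y}dy$ solves
\[
\varrho_t=(\partial_x+\ii\theta)^2\varrho+(g-\Lambda+\ii\kappa v)\varrho+s,
\qquad\varrho(0)=0 .
\]
Put $\alpha_j=\int_{2j}^{2j+2}\kappa v\,dt$. Let $t\in(0,2)$ lie in the support
of $\chi_0$. Duhamel's formula gives, for every control,
\begin{equation}\label{memory}
\varrho(2j+t)=\sum_{i=0}^je^{\ii(\alpha_j+\dots+\alpha_{j-i})}\widetilde S(2i+t).
\end{equation}

\emph{Step 2: reading the last two numbers.} For $q=0,1$, solve
\[
-\partial_t\tilde c_q=(\partial_x-\ii\theta)^2\tilde c_q+(g-\Lambda)\tilde c_q
\ \text{ on }[0,2],\qquad\tilde c_q(2)=e^{2\Lambda(q+1)}c_q .
\]
By periodicity, $\int\tilde c_q(t)\widetilde S(2i+t)\,dx$ is constant in $t$. By
\eqref{dual}, it equals $\delta_{qi}$. Let $\Psi(t,x,y)\in\mathbb C^2=\R^4$ be
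the smooth $2$-periodic extension of
$\chi_0(t)e^{\ii y}(\tilde c_0,\tilde c_1)$. From \eqref{memory},
\begin{equation}\label{read}
Y_t:=\E\Psi(t,X_t)
=\chi_0(t)\big(e^{\ii\alpha_j},e^{\ii(\alpha_j+\alpha_{j-1})}\big),
\qquad t\in[2j,2j+2],\ j\ge1 .
\end{equation}

\emph{Step 3: the cost.} Restrict $v$ by $|v|\le\delta:=1/\int_0^2\kappa\,dt$, so
that $|\alpha_j|\le1$. After a dilation we may assume that
$\mathcal C\subset[-\alpha_*,\alpha_*]^2$, where
$\alpha_*=\delta/\max\kappa\le1$. Let $\psi\ge0$ be a smooth function on $\R^2$
with zero set $\mathcal C$. The map
$(\alpha',\alpha)\mapsto(e^{\ii\alpha},e^{\ii(\alpha+\alpha')})$ embeds a
neighbourhood of $[-1,1]^2$ in $\R^4$. So there is
$\mathcal F\in C_c^\infty(\R^4)$ with
\[
\mathcal F\big(e^{\ii\alpha},e^{\ii(\alpha+\alpha')}\big)
=\psi(\alpha',\alpha)-\tfrac12\alpha^2,\qquad|\alpha|,|\alpha'|\le1 .
\]
For large $\Lambda'$, the function
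\[
\mathcal G(t,Y)=\Lambda'\big(|Y|^2-2\chi_0(t)^2\big)-\omega_1(t)\mathcal F(Y)
\]
has its Hessian in $Y$ between two positive multiples of the identity. Its
Legendre transform $\mathcal G^*(t,w)$ is therefore smooth and uniformly strongly
convex in $w$. Let $U$ be the product of $[-\delta,\delta]$ and a closed ball
containing $D_Y\mathcal G(t,Y)$ for all $t$ and $|Y|\le2$. Define
\[
Q(t,x,y,u)=\tfrac12v^2+\mathcal G^*(t,w)-\ang{w,\Psi(t,x,y)} .
\]
Assumption \ref{ass} is satisfied.

\emph{Step 4: verification.} The Fenchel gap
$\mathcal E_t=\mathcal G^*(t,w_t)+\mathcal G(t,Y_t)-\ang{w_t,Y_t}$ lies between
two positive multiples of $|w_t-D_Y\mathcal G(t,Y_t)|^2$. By \eqref{read},
\[
-\mathcal G(t,Y_t)
=\omega_1(t)\big[\psi(\alpha_{j-1},\alpha_j)-\tfrac12\alpha_j^2\big].
\]
For $j\ge1$, the expected cost over $[2j,2j+2]$ is thus exactly
\begin{equation}\label{squares}
\frac12\int_{2j}^{2j+2}(v_t-\alpha_j\kappa(t))^2dt+\psi(\alpha_{j-1},\alpha_j)
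+\int_{2j}^{2j+2}\mathcal E_t\,dt .
\end{equation}
To $\alpha\in\Sigma$ associate the control
$(\alpha_j\kappa(t),D_Y\mathcal G(t,Y_t))$ on $[2j,2j+2]$, $j\in\Z$, with $Y_t$
given by the last expression in \eqref{read}. This map is continuous and
injective, and it commutes with the shifts. Let $\mathcal R$ be its image. The
quantity \eqref{squares} is nonnegative and vanishes on $\mathcal R$, which
proves (i).

Let $u$ be long-run optimal. Then \eqref{squares} has Ces\`aro limit zero.
Suppose that its sum over $|j-j_k|\le k$ tends to zero, for some integers
$j_k>k$. Along a subsequence, $(\alpha_{j_k+i})_i$ converges coordinatewise, and
the limit belongs to $\Sigma$. By \eqref{squares}, $u_{2j_k+\cdot}$ converges in
$L^2_{\rm loc}$ to the corresponding element of $\mathcal R$. So $u_{2j+\cdot}$
is as close to $\mathcal R$ in $L^2(0,L)$ as we wish, once the cost of
sufficiently many periods around $j$ is sufficiently small. This holds for a set
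of $j$ of density one, which proves (ii).
\end{proof}

For $\mathcal C=[-1,1]^2$ the turnpike is a Hilbert cube, but it still contains
periodic controls. Another choice excludes every control of finite-dimensional
origin.

\begin{theorem}\label{negative}
For every $n\ge2$ there is a problem on $\T^n$ satisfying Assumption \ref{ass},
with $C^\infty$ time-periodic data, that has the following property. If $z$ is a
bounded solution on $[0,\infty)$ of $\dot z=F(z)$, with $F$ locally Lipschitz on
some $\R^m$, and if $M:\R^m\to U$ is continuous, then $u^1_t=M(z_t)$ is not
long-run optimal. The problem has long-run optimal controls, but no
finite-dimensional synthesis with any rate.
\end{theorem}

\begin{proof}
By the Jewett--Krieger theorem \cite{Jewett,Krieger}, every ergodic automorphism
of a nonatomic standard probability space is isomorphic to a uniquely ergodic
homeomorphism of the Cantor set. Apply it to a Bernoulli shift of infinite
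entropy. Place the Cantor set in $[-1,1]$, and let $\mathcal C$ be the graph of
the homeomorphism. Theorem \ref{relation} gives a turnpike $\mathcal R$ with
exactly one shift-invariant probability measure. This measure has infinite
entropy.

Suppose that $M(z_t)$ is long-run optimal. The flow $\Phi_t$ of $F$ is defined
for all times on the compact $\omega$-limit set of $z$. Let $\nu$ be a limit
point of the measures $k^{-1}\sum_{j<k}\delta_{z_{2j}}$. It is supported in that
set and is invariant under $\Phi_2$. Put $\Xi(\zeta)=(M(\Phi_t\zeta))_{t\in\R}$.

By (ii) of Definition \ref{turnpike} and continuity, for $\nu$-almost every
$\zeta$ and every $L$, the path $\Xi(\zeta)$ agrees on $[0,L]$ with an element of
$\mathcal R$. Invariance of $\nu$ and compactness of $\mathcal R$ then give
$\Xi(\zeta)\in\mathcal R$ almost surely. Hence the invariant measure on
$\mathcal R$ is a factor of $(\Phi_2,\nu)$. However, an $L_0$-Lipschitz map of a
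compact subset of $\R^m$ has entropy at most $m\log^+L_0$
\cite[Theorem 3.2.9]{KH}, and entropy does not increase in a factor. This is a
contradiction.

The elements of $\mathcal R$ are long-run optimal. If a finite-dimensional
synthesis existed, Theorem \ref{infinite} would give a long-run optimal control
$M^1(t,z_t)$. After adjoining the coordinates $(\cos\pi t,\sin\pi t)$ to $z$, it
would have the form just excluded.
\end{proof}

\end{document}
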